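# Limits of the Analytical Volume Computation for the Finite-time Controllable Region of Linear Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how far the analytical volume formula of paper [1] can be extended. That formula concerns single-input linear discrete-time (LDT) systems with distinct real eigenvalues of one sign, and writes the volume of the $N$-step controllable region as a finite sum of exponentials in $N$. For an invertible real matrix $A$, it is proven that the volume is eventually an exponential polynomial in $N$ for every input matrix $B$ in exactly two cases: a power of $A$ is diagonalizable with positive eigenvalues lying in one geometric progression, or $A$ is similar to a single Jordan block of order at most 3. For every other invertible $A$, some $B$ algebraic over the entries of $A$ gives a volume satisfying no linear recurrence with polynomial coefficients, and some real $B$ gives a generating function satisfying no algebraic differential equation. Finally, three cases close to the hypotheses of [1] are treated: a second input, one negative eigenvalue, and complex eigenvalues. In particular, for one input and distinct nonzero real eigenvalues, the first dimension in which a formula can fail to exist is 4.

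**Keywords:** volume computation; controllable region; zonotope; analytical computation; P-recursive sequence; differential transcendence; linear discrete-time systems

## 1. Introduction

Controllability says whether the inputs of a linear system can steer its state. When the inputs are bounded, the volume of the region reached in $N$ steps measures how well they can do so. This volume is a sum of absolute values of determinants, and the number of terms grows with $N$. Much work has therefore sought expressions whose length does not depend on the horizon, including:

1. recursive equations for the finite-time volume, and a product formula for the infinite-time volume with one input and distinct eigenvalues in $(0,1)$ [2], later extended to Jordan blocks [3];
2. a finite-time formula with $2^n$ exponential terms, for one input and $n$ distinct real eigenvalues of one sign [1];
3. closed forms for continuous-time integrator chains [4], and integral expressions for single-input continuous-time systems [5].

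In paper [2], the volume problem is posed for a general matrix pair, and more general eigenvalue distributions are left for future work. The volume of a general zonotope is #P-hard to compute [6], but this concerns growing dimension. It does not say whether a fixed system has a formula in $N$.

The closest negative results that we know concern degree sequences of monomial maps. These are mixed volumes of a fixed polytope and its image under $A^N$. In papers [7], [8] and [9], linear recurrences are ruled out when a suitably placed pair of eigenvalues has an argument incommensurable with $\pi$, and in paper [10] natural boundaries of the generating series are obtained. Only finitely many determinants occur in that setting, so real eigenvalues cause no obstruction. The controllable region has unboundedly many generators, and we will find obstructions even for positive diagonal matrices and for unipotent matrices.

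In this paper, the invertible matrices $A$ that have an analytical volume formula for every $B$ will be classified completely (Theorem 2). For example, the discrete triple integrator has a formula for every $B$, and the quadruple integrator does not. It will then be shown that the formula of [1] can be lost by adding one input (Theorem 3), by allowing one negative eigenvalue (Theorem 4), or by allowing complex eigenvalues (Theorem 5).

## 2. The Definitions and Some Known Results on the Volume Computation

### 2.1 The controllable region and its volume

Consider the LDT system
$$x_{k+1}=Ax_k+Bu_k,\qquad A\in\mathbb R^{n\times n},\quad B=[b_1,\dots,b_r]\in\mathbb R^{n\times r}.$$
Throughout the paper, **the matrix $A$ is invertible**, and $\mathbb N=\{0,1,2,\dots\}$.

**Definition 1.** The $N$-step controllable region, its normalized volume and its generating function are
$$R_N=\Big\{\sum_{k=0}^{N-1}A^kBu_k:\ \|u_k\|_\infty\le1\Big\},\qquad V_N(A,B)=2^{-n}\operatorname{vol}R_N,\qquad G(z)=\sum_{N\ge0}V_Nz^N .$$
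The vectors $A^kb_j$, indexed by the pairs $(k,j)$, are called the generators.

By the volume formula for zonotopes [11],
$$V_N(A,B)=\sum\big|\det[g_1,\dots,g_n]\big|,\tag{1}$$
where the sum runs over all sets of $n$ generators with exponents $k<N$. If $(A,B)$ is not controllable, then $V_N=0$ for all $N$.

The narrow controllable region of [1] is $A^{-N}R_N$. Its generating function is $G(z/|\det A|)$, so Theorems 2–5 apply to it as well.

### 2.2 The analytical formula for one input

**Theorem 1** ([1]). Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, where $0<\lambda_1<\dots<\lambda_n$ and $\lambda_i\lambda_j\ne1$ for all $i,j$. Let $b=(1,\dots,1)^T$. For $N\ge n$,
$$V_N(A,b)=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{(n+1)|S|-\sum_{i\in S}i}\;\Phi_S\,\Phi_{S^c}\prod_{i\in S}\lambda_i^N,$$
where
$$\Phi_S=\prod_{i<j\text{ in }S}\frac{\lambda_j-\lambda_i}{1-\lambda_i\lambda_j}\ \prod_{i\in S}\frac1{1-\lambda_i}.$$

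After division by the Vandermonde determinant, this is also Macdonald's evaluation of the sum of the Schur functions inside a rectangle [12, Section I.5].

### 2.3 Three classes of expressions

**Definition 2.**

1. The pair $(A,B)$ has an *analytical volume* if, for all large $N$, $V_N$ is a fixed finite sum of terms $\gamma N^d\mu^N$ with $\gamma,\mu\in\mathbb C$ and $d\in\mathbb N$. Equivalently, $G$ is rational.
2. A sequence is *P-recursive* if it satisfies a nontrivial homogeneous linear recurrence whose coefficients are polynomials in $N$.
3. A series $G$ is *differentially algebraic* if $Q(z,G,G',\dots,G^{(d)})=0$ for some nonzero polynomial $Q$.

We use the following standard facts [13]. A sequence is P-recursive exactly when its generating function satisfies a nontrivial linear differential equation with polynomial coefficients. Thus each of the three conditions implies the next. The P-recursive sequences are closed under linear combinations, convolutions, multiplication by geometric sequences, and restriction to arithmetic progressions.

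### 2.4 The mixed sums

For $v_1,\dots,v_n\in\mathbb R^n$ and $k\in\mathbb N^n$, put
$$u(k)=\det[A^{k_1}v_1,\dots,A^{k_n}v_n],\qquad M_N(v_1,\dots,v_n)=\sum_{0\le k_1,\dots,k_n<N}|u(k)|.\tag{2}$$
By Eq. (1) and inclusion–exclusion,
$$n!\,V_N(A,B)=\sum_{j_1,\dots,j_n}M_N(b_{j_1},\dots,b_{j_n}),\tag{3}$$
$$M_N(v_1,\dots,v_n)=\sum_{\emptyset\ne J\subseteq\{1,\dots,n\}}(-1)^{n-|J|}\,V_N\big(A,[v_j]_{j\in J}\big).\tag{4}$$

To *difference* $M_N$ in its $i$-th argument means to subtract the same expression with $v_i$ replaced by $Av_i$. The sum over $k_i$ then telescopes to the term $k_i=0$ minus the term $k_i=N$. By Eq. (4), the result of differencing in several arguments is a fixed integer combination of volumes $V_N(A,B')$. Each $B'$ has at most $n$ columns, taken from the vectors $v_i$ and $Av_i$.

## 3. Some Key Lemmas

A *Presburger set* is a set of integer vectors defined by a Boolean combination of linear inequalities and congruences with integer coefficients. A real function has *Presburger sign* if the sets where it is positive and where it is negative are both Presburger sets.

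**Lemma 1.** Let $u$ be as in Eq. (2), and let $X\subseteq\mathbb N^n$ be a Presburger set. Then the series
$$\sum_{N\ge0}z^N\sum_{k\in X,\ k_1,\dots,k_n<N}u(k)$$
is rational. In particular, if $u$ has Presburger sign whenever all $v_i$ are columns of $B$, then $(A,B)$ has an analytical volume.

A *corner* of a continuous piecewise linear function is a point where its slope changes.

**Lemma 2.** Let $F_N$, $N\ge1$, be continuous piecewise linear functions on an open interval $I$. Assume that:

1. each $F_N$ is convex or concave, and has at most $L$ corners, where $L$ does not depend on $N$;
2. for every infinite arithmetic progression $\mathcal P$, the corners of the $F_N$ with $N\in\mathcal P$ are dense in $I$.

Then $N\mapsto F_N(s)$ is not P-recursive for some rational $s\in I$.

The *sign pattern* of $(A,B)$ is the function assigning to each index tuple $((k_1,j_1),\dots,(k_n,j_n))$ the sign of $\det[A^{k_1}b_{j_1},\dots,A^{k_n}b_{j_n}]$, an element of $\{-1,0,1\}$.

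**Lemma 3.** Only countably many sign patterns occur among the real pairs $(A,B)$ for which $G$ is differentially algebraic.

**Lemma 4.** Let $\phi=\sum_\nu\phi_\nu$ be a continuous real function of period $\tau$, the sum being countable. Assume that the $\phi_\nu$ have summable Lipschitz constants on a neighbourhood of a point $y_0$. Assume also that their one-sided derivatives at $y_0$ exist and satisfy $\phi_\nu'(y_0+)\ge\phi_\nu'(y_0-)$, with strict inequality for some $\nu$. If $\rho>0$, $\alpha/\tau$ is irrational, and
$$f(N)=\rho^N\big(\phi(\alpha N)+o(1)\big),$$
then $f$ is not P-recursive.

Lemma 1 is a standard application of the results of papers [14] and [15]. The propagation of zeros in the proof of Lemma 2 follows the idea of papers [16] and [17]. Step (1) in the proof of Lemma 3 goes back to Hurwitz [18], and the method of Lemma 4 to Hecke [19]. All four proofs are given below.

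**Proof of Lemma 1.** By [14] and [15], every Presburger subset of $\mathbb N^{n+1}$ is a finite disjoint union of sets
$$(w_0,d_0)+\mathbb N(w_1,d_1)+\dots+\mathbb N(w_p,d_p),$$
where $(w_j,d_j)\in\mathbb N^n\times\mathbb N$ and the vectors with $j\ge1$ are linearly independent. Apply this to $\{(k,N):k\in X,\ k_1,\dots,k_n<N\}$. This set has finitely many points for each $N$, so $d_j>0$ for $j\ge1$.

Put $A^{[k]}=A^{k_1}\otimes\dots\otimes A^{k_n}$, and regard the determinant as a linear form $D$ on $(\mathbb R^n)^{\otimes n}$. One set of the union contributes
$$z^{d_0}\,D\Big(A^{[w_0]}\prod_{j=1}^p\big(\mathrm{Id}-z^{d_j}A^{[w_j]}\big)^{-1}(v_1\otimes\dots\otimes v_n)\Big),$$
which is rational. The last assertion follows by taking $X=\{u>0\}$ and $X=\{u<0\}$ and using Eq. (3). ∎

**Proof of Lemma 2.** Suppose that $F_N(s)$ is P-recursive for every rational $s\in I$. Choose $L+1$ disjoint intervals $[s_i-h,s_i+h]\subset I$ with $s_i$ and $h>0$ rational, and put
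$$f_i(N)=F_N(s_i-h)-2F_N(s_i)+F_N(s_i+h).$$
These sequences are P-recursive, say of orders at most $d\ge1$. By convexity or concavity, $f_i(N)=0$ exactly when $F_N$ has no corner in $(s_i-h,s_i+h)$. Hence each $N$ can be coloured by an index $i$ with $f_i(N)=0$.

Fix an integer $\delta\ge1$. For large $N$, the $d+1$ terms $f_i(N),f_i(N+\delta),\dots,f_i(N+d\delta)$ are combinations of $f_i(N),\dots,f_i(N+d-1)$ with coefficients in $\mathbb R(N)$. They therefore satisfy a nontrivial linear relation with polynomial coefficients. Its last nonzero coefficient has finitely many roots. So there is a threshold $N(\delta)$ such that, for every $i$ and every $N\ge N(\delta)$,
$$f_i(N+j\delta)=0\ \text{ for }0\le j<d\quad\Longrightarrow\quad f_i(N+j\delta)=0\ \text{ for all }j\ge0 .$$

By van der Waerden's theorem, there is a $w$ such that any $w$ consecutive integers contain a monochromatic progression of $d+1$ terms. Its difference is at most $w$. Choose these integers beyond $\max_{\delta\le w}N(\delta)$. Then some $f_i$ vanishes on an infinite arithmetic progression, contrary to assumption 2. ∎

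**Proof of Lemma 3.** (1) First we show that, for a countable field $K$ of characteristic zero, only countably many $f\in K[[z]]$ satisfy an algebraic differential equation over $K$.

Write $Q[f]=Q(z,f,\dots,f^{(d)})$. Choose a nonzero $Q\in K[z,y_0,\dots,y_d]$ with $Q[f]=0$ and of least total degree in the $y_i$. Put $Q_i=\partial Q/\partial y_i$. By minimality, some $Q_i[f]$ is nonzero. Let $\nu=\min_i(\operatorname{ord}_zQ_i[f]-i)$, and let $p_i$ be the coefficient of $z^{\nu+i}$ in $Q_i[f]$.

If $h=\gamma z^M+O(z^{M+1})$ with $\gamma\ne0$ and $M\ge d$, then
$$Q[f+h]=\sum_iQ_i[f]\,h^{(i)}+O(z^{2M-2d}).$$
For $M>\nu+2d$, the coefficient of $z^{M+\nu}$ is $\gamma\sum_ip_iM(M-1)\cdots(M-i+1)$. This is nonzero for all large $M$. Thus $f$ is determined by $Q$ and finitely many of its own coefficients, which leaves countably many possibilities.

(2) Fix $n$ and $r$, and regard a pair $(A,B)$ as a point $x\in\mathbb R^{n^2+nr}$. Let $\mathfrak p_x\subset\mathbb Q[X]$ be the prime ideal of polynomials vanishing at $x$. Every ideal of $\mathbb Q[X]$ is finitely generated, so there are countably many ideals. It suffices to treat the points with $\mathfrak p_x=\mathfrak p$ for one fixed $\mathfrak p$.

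Let $K$ be the fraction field of $\mathbb Q[X]/\mathfrak p$. Each such $x$ gives an embedding $\iota_x:K\to\mathbb R$. For an index tuple $t$, let $D_t\in K$ be the corresponding determinant, and let $\chi_x(t)$ be the sign of $\iota_x(D_t)$. The generating function at $x$ is the image under $\iota_x$ of
$$\widetilde G_x=\frac1{n!}\sum_Nz^N\sum_{t:\ k_1,\dots,k_n<N}\chi_x(t)D_t\ \in K[[z]].$$

Suppose that this generating function is differentially algebraic. The coefficients of its equation form a nonzero solution of a homogeneous linear system over $\iota_x(K)$, so they can be chosen in $\iota_x(K)$. Hence $\widetilde G_x$ belongs to the countable set of step (1).

(3) It remains to show that $\widetilde G_x$ determines $\chi_x$. If $\widetilde G_x=\widetilde G_y$, applying $\iota_y$ gives, for every $N$,
$$\sum_{t:\ k_1,\dots,k_n<N}\chi_x(t)\,\iota_y(D_t)=\sum_{t:\ k_1,\dots,k_n<N}|\iota_y(D_t)|.$$
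Each term on the left is at most the corresponding term on the right. Thus $\chi_x(t)=\chi_y(t)$ whenever $D_t\ne0$. If $D_t=0$, both signs are zero. ∎

**Proof of Lemma 4.** By dominated convergence, the one-sided derivatives of $\phi$ at $y_0$ can be computed termwise, and they differ. So $\phi$ is not a trigonometric polynomial, and infinitely many of its Fourier coefficients $\hat\phi(j)$ are nonzero.

Put $\zeta=e^{-2\pi i\alpha/\tau}$. By Weyl's equidistribution theorem, the Cesàro means of $f(N)\rho^{-N}\zeta^{jN}$ tend to $\hat\phi(j)$. So do the Abel means. Hence $\sum f(N)z^N$ is unbounded along the radius ending at $\rho^{-1}\zeta^j$ whenever $\hat\phi(j)\ne0$. This gives infinitely many singular points. A solution of a linear differential equation with polynomial coefficients has only finitely many. ∎

## 4. The system matrices with an analytical volume for every input matrix

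**Definition 3.** An invertible real matrix $A$ is *tame* if it is of one of the following types.

- **Type I.** For some integer $m\ge1$, the matrix $A^m$ is similar to $\operatorname{diag}(cq^{\nu_1},\dots,cq^{\nu_n})$, where $c>0$, $q>1$, and the $\nu_i$ are integers, not necessarily distinct.
- **Type II.** The order $n$ is 2 or 3, and $A$ is similar to a single Jordan block.

**Theorem 2.** Let $A$ be an invertible real $n\times n$ matrix. Let $\mathbb F$ be the field of real numbers algebraic over the field generated by the entries of $A$. The following are equivalent.

- (i) $A$ is tame.
- (ii) $(A,B)$ has an analytical volume for every real $B$, with any number of columns.
- (iii) $V_N(A,B)$ is P-recursive for every $B$ over $\mathbb F$ with at most $n$ columns.
- (iv) $G$ is differentially algebraic for every real $B$ with $n$ columns.

By this theorem, admitting the two much larger classes of expressions in Definition 2 gains no further matrix $A$. By (iii), if $A$ is rational and not tame, a counterexample exists with algebraic entries.

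**Proof of Theorem 2.** Clearly (ii) implies (iii) and (iv). Step (1) proves that (i) implies (ii). Step (2) reduces the failure of (iii) and (iv) to a construction, and steps (3)–(5) carry it out for every $A$ that is not tame.

**(1) Tame matrices.** By Lemma 1, it suffices to show that $u$ has Presburger sign for all nonzero $v_1,\dots,v_n$.

1.1) Let $A$ be of type I. Write $k=a+ml$ with $a\in\{0,\dots,m-1\}^n$ fixed. Expanding in an eigenbasis of $A^m$ gives
$$u(a+ml)=c^{\,l_1+\dots+l_n}\sum_{\sigma\in S_n}\gamma_\sigma\,q^{\nu_{\sigma(1)}l_1+\dots+\nu_{\sigma(n)}l_n}$$
with real $\gamma_\sigma$. It is enough to show that any real sum $\sum_{j=1}^L\gamma_jq^{x_j}$ has Presburger sign on $\mathbb Z^L$. This follows from a familiar dominant-term argument (compare [20]).

Use induction on $L$, and assume that all $\gamma_j\ne0$. Choose an integer $C$ with $q^C\min_j|\gamma_j|>\sum_j|\gamma_j|$. If some $x_j$ exceeds all the others by at least $C$, the sum has the sign of $\gamma_j$. Otherwise $x_i-x_j=d$ for some $i\ne j$ and $0\le d<C$. In each of these finitely many cases two terms merge, and the induction hypothesis applies.

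1.2) Let $A$ be of type II. It is similar to $\lambda S$, where $\lambda$ is real and $S$ is the shift $p(\xi)\mapsto p(\xi+1)$ on polynomials of degree less than $n$. The factor $\lambda^{k_1+\dots+k_n}$ has Presburger sign, so we may take $\lambda=1$. Then $u$ is a polynomial in the differences $k_i-k_j$. A polynomial in one integer variable has Presburger sign, which settles $n=2$.

For $n=3$, take the $v_i$ monic, with degrees $d_1\ge d_2\ge d_3$. If $d_1\le1$, then $u=0$. If $d_3=0$, then $u$ depends only on $k_2-k_1$. If the degrees are $(2,1,1)$, then $u$ depends only on $k_3-k_2$.

The degrees $(2,2,1)$ and $(2,2,2)$ remain. Write $v_i=(\xi+\alpha_i)^2+\beta_i$ or $v_i=\xi+\alpha_i$, and put $y_i=k_i+\alpha_i$. Up to a constant factor, $u$ equals respectively
$$(y_2-y_1)(2y_3-y_1-y_2)+\beta_1-\beta_2,$$
$$(y_2-y_1)(y_3-y_1)(y_3-y_2)+\beta_1(y_3-y_2)-\beta_2(y_3-y_1)+\beta_3(y_2-y_1).$$
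Each factor of the leading product is an integer linear form in $k$ plus a constant. If all the factors have absolute value at least a large constant $C$, the product determines the sign. Otherwise $(k_2-k_1,k_3-k_1)$ lies on one of finitely many rational lines. On each line, $u$ is a polynomial in one integer parameter. Thus $u$ has Presburger sign.

**(2) The reduction for the other matrices.** We will choose an $A$-invariant subspace $U$ of dimension $d$ and vectors $v_1,\dots,v_d\in U$. The last of them is $v_d=c(s)=c_0+sc_1$, and the others do not depend on $s$. Choose $v_{d+1},\dots,v_n$ projecting to a basis of $\mathbb R^n/U$. The determinants in Eq. (2) are block triangular, so
$$M_N(v_1,\dots,v_n)=W_N\,M_N^U(v_1,\dots,v_d).$$
Here $M_N^U$ is the mixed sum for $A|_U$, and $W_N$ is independent of $s$ and positive for $N\ge1$.

We will obtain $F_N(s)$ by differencing $M^U_{mN}$ in some arguments, for a fixed $m\ge1$, and verify the assumptions of Lemma 2 on an interval $I$. All chosen vectors can be taken over $\mathbb F$, since real Jordan bases exist over this real closed field. Two conclusions will follow.

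2.1) The functions $W_{mN}F_N$ also satisfy the assumptions of Lemma 2. Hence $W_{mN}F_N(s)$ is not P-recursive for some rational $s$. By Section 2.4, it is a fixed combination of volumes $V_{mN}(A,B')$, with each $B'$ over $\mathbb F$ and having at most $n$ columns. One of the sequences $V_N(A,B')$ is therefore not P-recursive, and (iii) fails.

2.2) Every corner of $F_N$ is the root of a nonconstant affine function $s\mapsto u(k)$ with $k\in\mathbb N^n$. These roots are dense in $I$. Thus distinct values $s\in I$ give distinct sign patterns for $(A,[v_1,\dots,v_n])$. By Lemma 3, $G$ is differentially algebraic for only countably many $s\in I$, and (iv) fails.

**(3) An eigenvalue $\rho e^{i\theta}$ with $\theta/\pi$ irrational.** Take an invariant plane $U\cong\mathbb C$ on which $A$ multiplies by $\rho e^{i\theta}$. Put $m=1$, $v_1=1$ and $c(s)=s+i$. Differencing in both arguments gives
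$$F_N(s)=1+\rho^{2N}-\rho^N\big(|\cos N\theta+s\sin N\theta|+|\cos N\theta-s\sin N\theta|\big).$$
This function is concave, with corners $\pm\cot N\theta$. They are dense in $I=\mathbb R$ along every arithmetic progression.

**(4) All arguments in $\pi\mathbb Q$, and $A$ not similar to a single Jordan block.** Choose $m$ so that $T=A^m$ has positive eigenvalues.

4.1) There is an $A$-invariant subspace $U$ with a basis $w_1,\dots,w_p,e_1,e_2,e_3$, where $p\ge0$ and $Tw_i=\omega_iw_i$, such that one of the following holds.

- (a) $Te_i=\mu_ie_i$, where $\mu_1<\mu_2<\mu_3$, and $\alpha=\log(\mu_3/\mu_2)/\log(\mu_3/\mu_1)$ is irrational.
- (b) $Te_1=\mu e_1$, $Te_2=\mu(e_1+e_2)$, and $Te_3=\mu qe_3$, where $q>0$ and $q\ne1$.
- (c) $Te_1=\mu e_1$, $Te_2=\mu(e_1+e_2)$, and $Te_3-\mu e_3\in\operatorname{span}(w_1,\dots,w_p)$.

Indeed, if $A$ is diagonalizable over $\mathbb C$, take $U=\mathbb R^n$. Since $A$ is not of type I, the gaps between the logarithms of the distinct eigenvalues of $T$ are not all commensurable. Two consecutive gaps are then incommensurable, which gives (a).

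Suppose next that a real eigenvalue has a Jordan block of order at least 2. Take the invariant plane of that block, and add a minimal nonzero invariant subspace of another block of the real Jordan form. On the latter subspace, $T$ is a scalar. This gives (b) or (c).

Otherwise a nonreal eigenvalue has a Jordan block of order at least 2. There is then a real invariant subspace of dimension 4 on which $T$ has two Jordan blocks of order 2 with the same eigenvalue. Taking bases $e_1,e_2$ and $w_1,e_3$ of these blocks gives (c).

4.2) Choose $v,v'$ and $c(s)$ as follows. In case (b), put $\varepsilon=\operatorname{sgn}(q-1)$. In case (c), put $\alpha=1/\sqrt2$.

| Case | $v$ | $v'$ | $c(s)$ | $g(s)$ |
|---|---|---|---|---|
| (a) | $e_1+e_2+e_3$ | $v$ | $e_1-se_3$ | $(\mu_3/\mu_1)s$ |
| (b) | $e_2+e_3$ | $v$ | $e_1+\varepsilon se_3$ | $qs$ |
| (c) | $e_2+\alpha e_3$ | $e_2+(\alpha-1)e_3$ | $e_2+se_1$ | $s+1$ |

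For every $k\in\mathbb Z$, the vector $T^kc(s)$ is a positive multiple of $c(g^k(s))$, with a factor independent of $s$. Here $g^k$ is the $k$-th iterate of $g$.

For $a=(a_0,\dots,a_p)\in\{0,\dots,m-1\}^{p+1}$, define the affine functions of $s$
$$\Delta_a(i,j,k)=\det{}_U\big[A^{a_1}w_1,\dots,A^{a_p}w_p,\ T^iv,\ T^jv',\ A^{a_0}T^kc(s)\big].$$
Differencing $M^U_{mN}(w_1,\dots,w_p,v,v',c(s))$ in the arguments $v$ and $v'$ gives
$$F_N(s)=\Omega_N\sum_a\sum_{k=0}^{N-1}\Big(|\Delta_a(0,0,k)|+|\Delta_a(N,N,k)|-|\Delta_a(0,N,k)|-|\Delta_a(N,0,k)|\Big),\tag{5}$$
where $\Omega_N=\prod_{i=1}^p\sum_{l=0}^{N-1}\omega_i^l>0$.

4.3) For fixed $a,i,j$, the function $|\Delta_a(i,j,0)|$ has at most one corner. Hence the corners of all the functions $|\Delta_a(i,j,k)|$, $k\in\mathbb Z$, lie on one orbit of $g$. There is a constant $L_0$ such that every orbit has at most $L_0$ points in $(1,2)$.

Each $A^{a_i}w_i$ is an eigenvector of $T$. Applying $T^{-N}$ to all columns therefore shows that $\Delta_a(N,N,k)$ is a positive multiple of $\Delta_a(0,0,k-N)$. So the corners in $(1,2)$ of the terms with a plus sign in Eq. (5) belong to a finite set independent of $N$.

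Let $I\subset(1,2)$ be an open interval avoiding that set. On $I$, every $F_N$ is concave and has at most $2m^{p+1}L_0$ corners. The corners of the terms with a minus sign cannot cancel, so each of them lying in $I$ is a corner of $F_N$.

4.4) Up to a positive factor independent of $s$, the function $\Delta_0(0,N,k)$ equals
$$\begin{aligned}
&\text{(a)}\quad \mu_1^k(\mu_3^N-\mu_2^N)-s\,\mu_3^k(\mu_2^N-\mu_1^N),\\
&\text{(b)}\quad q^N-1-\varepsilon sNq^k,\\
&\text{(c)}\quad \alpha N-k-s .
\end{aligned}$$
Let $N$ run through an infinite arithmetic progression $\mathcal P$.

In cases (a) and (c), $\alpha$ is an irrational number in $(0,1)$. So the numbers $\alpha N-k$ with $0\le k<N$ are dense in $\mathbb R$ along every tail of $\mathcal P$. The roots are $(1+o(1))(\mu_3/\mu_1)^{\alpha N-k}$ and $\alpha N-k$ respectively, and hence are dense in $I$.

In case (b), put $\bar q=\max(q,1/q)$. The roots include $(1-\bar q^{-N})\bar q^{\,j}/N$ for $1\le j<N$. Given $s_0\in I$, let $j\to\infty$ and choose $N\in\mathcal P$ nearest to $\bar q^{\,j}/s_0$. These roots tend to $s_0$. The assumptions of Lemma 2 thus hold in all three cases.

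**(5) A single Jordan block of order $n\ge4$.** Let $U$ be its invariant subspace of dimension 4. Identify $A|_U$ with $\lambda S$ on polynomials of degree at most 3. Put $m=1$ and
$$v_1=v_2=\xi^3,\qquad v_3=\xi,\qquad c(s)=\xi^2+2s\xi .$$
Difference in the first three arguments. The terms with $k_1=k_2$ vanish, so
$$F_N(s)=-2\sum_{k=0}^{N-1}|\lambda|^{N+k}\Big(|E(0,k)|-|\lambda|^N|E(N,k)|\Big),\tag{6}$$
where $E(j,k)=\det[\xi^3,(\xi+N)^3,\xi+j,(\xi+k)^2+2s(\xi+k)]$. In the basis $\xi^3,\xi^2,\xi,1$,
$$E(0,k)=N(3k^2+6sk-N^2),\qquad E(N,k)=N(3l^2-6sl-N^2),\quad l=N-k .$$
The corners of the terms in Eq. (6) are therefore $\sigma_N(k)$ for $1\le k<N$ and $-\sigma_N(l)$ for $1\le l\le N$, where
$$\sigma_N(k)=\frac{N^2-3k^2}{6k}=\Big(\frac N{\sqrt3}-k\Big)\,\frac{N/\sqrt3+k}{2k}.$$

The last factor exceeds $1/2$. Thus $|\sigma_N(k)|<1/4$ forces $|N/\sqrt3-k|<1/2$, which holds for at most one $k$. Consequently, at most one term of Eq. (6) has a corner in $I=(0,1/4)$. Such a corner is a corner of $F_N$, and $F_N$ is convex or concave on $I$.

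For $k=\lfloor N/\sqrt3\rfloor$, the number $\sigma_N(k)$ differs by $o(1)$ from the fractional part of $N/\sqrt3$. Hence the corners are dense in $I$ along every arithmetic progression.

Steps (3)–(5) cover every matrix that is not tame, so step (2) completes the proof. ∎

For low orders, Theorem 2 reads as follows. When $n=2$, a formula exists for every $B$ unless the eigenvalues have an argument outside $\pi\mathbb Q$. When $n=3$, the matrix $\operatorname{diag}(1/2,1/4,1/8)$ is tame, and $\operatorname{diag}(1/2,1/3,1/5)$ is not. A single Jordan block with eigenvalue 1, which is a chain of discrete integrators, is tame exactly when $n\le3$.

## 5. Three cases beyond the hypotheses of Theorem 1

The counterexamples in Theorem 2 may use $n$ inputs. The following results stay closer to Theorem 1.

### 5.1 Distinct positive eigenvalues and a second input

**Theorem 3.** Let $(A,b)$ be a controllable single-input pair with eigenvalues $0<\lambda_1<\dots<\lambda_n$. Write $b=e_1+\dots+e_n$ with $Ae_i=\lambda_ie_i$, and put
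$$\alpha_p=\frac{\log(\lambda_{p+2}/\lambda_{p+1})}{\log(\lambda_{p+2}/\lambda_p)},\qquad 1\le p\le n-2 .$$

1. If all $\alpha_p$ are rational, then $(A,B)$ has an analytical volume for every $B$.
2. If $\alpha_p$ is irrational, then for all but countably many $s>0$, the generating function of the two-input pair $(A,[b,\ e_p-se_{p+2}])$ is not differentially algebraic.

**Proof of Theorem 3.** (1) In this case $A$ is of type I, and Theorem 2 applies.

(2) By controllability, the $e_i$ form a basis. In this basis, let $D_i(N)$ be the minor obtained by deleting row $i$ from
$$[b,\dots,A^{p-1}b,\ A^Nb,\dots,A^{N+n-p-2}b].$$
Expand along the last $n-p-1$ columns. The unique dominant term assigns the largest available eigenvalues to these columns, and its coefficient is a product of two positive Vandermonde determinants. Thus, with $C,C'>0$,
$$D_p(N)\sim C(\lambda_{p+2}\lambda_{p+3}\cdots\lambda_n)^N,\qquad D_{p+2}(N)\sim C'(\lambda_{p+1}\lambda_{p+3}\cdots\lambda_n)^N .$$
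Appending the column $A^k(e_p-se_{p+2})$ gives the determinant $\pm\big(\lambda_p^kD_p(N)-s\lambda_{p+2}^kD_{p+2}(N)\big)$. It changes sign at
$$s=\big(C/C'+o(1)\big)\,(\lambda_{p+2}/\lambda_p)^{\alpha_pN-k}.$$
These points are dense in $(0,\infty)$. Hence distinct values $s>0$ give distinct sign patterns, and Lemma 3 applies. ∎

### 5.2 One input and one negative eigenvalue

**Theorem 4.**

1. Every single-input pair with $n\le3$ and distinct nonzero real eigenvalues has an analytical volume.
2. The sequence $V_N(A,b)$ is not P-recursive for
$$A=\operatorname{diag}\Big(\frac1{20},\ \frac14,\ -\frac14,\ \frac12\Big),\qquad b=(1,1,1,1)^T .$$

**Proof of Theorem 4.** (1) If the eigenvalues have at most two distinct moduli, then $A$ is of type I. So let $n=3$ and $|\lambda_1|<|\lambda_2|<|\lambda_3|$. Since $u$ is alternating, it suffices to consider $k=(j,j+g,j+g+h)$ with $g,h\ge1$. Up to a constant factor,
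$$u(k)=(\det A)^j\det\big[1,\ \lambda_i^g,\ \lambda_i^{g+h}\big]_{i=1,2,3}.$$
If $g$ and $h$ both exceed a large constant, the term $\lambda_2^g\lambda_3^{g+h}$ dominates the other five together. If one of $g,h$ is fixed, the last determinant is an exponential sum in the other, with real bases. Its sign is eventually constant on each parity class. Thus $u$ has Presburger sign, and Lemma 1 applies.

(2) We first remove a rational part of $G$, and then apply Lemma 4 to the remainder.

2.1) Let $k_1<k_2<k_3<k_4$. After extracting $4^{-(k_1+\dots+k_4)}$, the rows of the determinant $u(k)$ are the values of $5^{-k}$, $1$, $(-1)^k$ and $2^k$. Replacing the middle two rows by the indicators of the even and the odd integers extracts a further factor $\pm2$.

The points $P(k)=(5^{-k},2^k)$ lie in order on a strictly convex graph. There are three possibilities for the remaining determinant.

- If all four exponents have the same parity, it is zero.
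- If exactly three have the same parity, it is $\pm$ twice the oriented area of their three points $P(k)$.
- If the parity classes are $\{i<j\}$ and $\{k<l\}$, it is $\pm\det[P(j)-P(i),\,P(l)-P(k)]$.

Each sign $\pm$ depends only on the parities of $k_1,\dots,k_4$. By convexity, the oriented area has constant sign. So does the last determinant when $i<k$ and $j<l$, because it compares the slopes of two chords whose endpoints are ordered alike. Therefore $u$ has constant sign on every parity class, except possibly when
$$k_1\equiv k_4\not\equiv k_2\equiv k_3\pmod 2 .$$

Write such a tuple as $(j,\ j+k,\ j+k+g,\ j+2M)$, where $j\ge0$, $k\ge1$ is odd, $g\ge2$ is even, and $k+g<2M$. Then
$$|u|=2\,|\det A|^j\,4^{-2k-g-2M}\,|X-Y|,$$
$$X=(1-25^{-M})\,2^k(2^g-1),\qquad Y=(4^M-1)\,5^{-k}(1-5^{-g}).$$
Write $|X-Y|=(Y-X)+2(X-Y)_+$, where $t_+=\max(t,0)$. The part $Y-X$ contributes $\pm u$, with a sign depending only on the parity of $j$. By Lemma 1, there is a rational function $G_0$ such that
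$$G(z)=G_0(z)+\frac{4z}{(1-z)(1-|\det A|z)}\sum_{M\ge1}H_M\Big(\frac z4\Big)^{2M},\qquad H_M=\sum_{k,g}4^{-2k-g}(X-Y)_+ .$$
If $V_N$ were P-recursive, then $H_M$ would be P-recursive too.

2.2) Put $\alpha=2\log_{10}2$, so that $4^M=10^{\alpha M}$. With $x=\alpha M-k$, we have
$$8^{\alpha M}H_M=\sum_{k,g}4^{-g}8^x\Big((1-25^{-M})(2^g-1)-(1-4^{-M})(1-5^{-g})10^x\Big)_+ .\tag{7}$$
Define
$$\psi_g(x)=4^{-g}8^x\big(2^g-1-(1-5^{-g})10^x\big)_+,\qquad \phi(y)=\sum_{g\ge2\text{ even}}\ \sum_{k\in\mathbb Z\text{ odd}}\psi_g(y-k).\tag{8}$$

In both sums, each term is at most $2^{-g}8^x$, and it vanishes unless $10^x<2^{g+1}$. For fixed $g$, the sum over $k$ is therefore $O(2^{-g(1-\log_{10}8)})$, which is summable in $g$. The terms with $x<-R$ total $O(8^{-R})$. These bounds are uniform in $M$ and $y$. In particular, $\phi$ is continuous, and it has period 2.

The bounds also allow both sums to be restricted to $g\le R$ and $|x|\le R$, with an error tending to zero uniformly as $R\to\infty$. Fix $R$. For large $M$, the constraints $k\ge1$ and $k+g<2M$ then hold automatically, since $0<\alpha<2$. The factors $1-25^{-M}$ and $1-4^{-M}$ tend to 1. Comparing Eqs. (7) and (8) gives
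$$H_M=8^{-\alpha M}\big(\phi(\alpha M)+o(1)\big).$$

2.3) Each $\psi_g$ is smooth except at one point, where its derivative jumps from a negative value to 0. Where $\psi_g>0$, we have $|\psi_g'(x)|=O(2^{-g}8^x)$. The estimates of step 2.2) thus show that the terms of $\phi$ have summable Lipschitz constants on bounded intervals. Since $\alpha/2=\log_{10}2$ is irrational, Lemma 4 shows that $H_M$ is not P-recursive. ∎

### 5.3 Complex eigenvalues

The next theorem holds for any number of inputs, including one.

**Theorem 5.**

1. There is a countable set $\Theta\subset[0,\pi]$, independent of $n$ and $r$, with the following property. If $(A,B)$ is controllable, and $A$ is invertible with an eigenvalue of argument $\theta\in[0,\pi]\setminus\Theta$, then $G$ is not differentially algebraic.
2. Let $(A,B)$ be controllable, with $A$ invertible and of spectral radius $\rho<1$. Suppose that the only eigenvalues of modulus $\rho$ are two simple eigenvalues $\rho e^{\pm i\theta}$, with $\theta/\pi$ irrational. Then $V_N$ is not P-recursive.

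Part 2 is the counterpart, for controllable regions, of the results on a dominant conjugate pair in papers [7]–[10]. Part 1 needs no stability, dominance or simplicity.

**Proof of Theorem 5.** (1) We show that the sign pattern of a controllable pair determines the arguments of its eigenvalues. Then $\Theta$ can be taken as the union of the finite sets of arguments belonging to the countably many patterns of Lemma 3.

Let $(A,B)$ and $(A',B')$ be controllable pairs with the same sign pattern, and let $w^TA=\rho e^{i\theta}w^T$ with $w\ne0$. Write $w^Tb_j=|w^Tb_j|e^{i\varphi_j}$, where $\varphi_j$ is arbitrary if $w^Tb_j=0$. Multiplying $w$ by a suitable complex number of modulus one, we can arrange that $\operatorname{Re}w\ne0$ and $\cos(k\theta+\varphi_j)\ne0$ for all $k,j$.

For $N\ge n$, consider the polyhedral cone of real linear forms
$$K_N=\big\{\ell:\ \ell(A^kb_j)\cos(k\theta+\varphi_j)\ge0\ \text{ for all }k<N\text{ and all }j\big\}.$$
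It contains $\operatorname{Re}w^T$. By controllability it contains no line, so it has an extreme ray. A form on this ray vanishes on $n-1$ linearly independent generators $g_1,\dots,g_{n-1}$. After scaling, the form is $\pm\det[g_1,\dots,g_{n-1},\,\cdot\,]$.

The same expression, built from the corresponding generators of $(A',B')$, takes the same signs on corresponding generators. Hence the cone $K_N'$, defined from $(A',B')$ with the same $\theta$ and $\varphi_j$, is nonzero. These cones are closed and decreasing. By compactness of the unit sphere, they have a common nonzero element $\ell'$.

By controllability, there is a $j$ for which the nonnegative sequence
$$y_k=\ell'\big((A')^kb_j'\big)\cos(k\theta+\varphi_j)$$
is not identically zero. It is an exponential polynomial whose bases are among the nonzero numbers $\lambda'e^{\pm i\theta}$, with $\lambda'$ an eigenvalue of $A'$. Its generating function is therefore rational and has a pole. By Pringsheim's theorem, a series with nonnegative coefficients is singular at the positive point of its circle of convergence. So one of these bases is positive, and $A'$ has an eigenvalue of argument $\theta$ or $-\theta$. Since $A'$ is real, both occur.

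(2) We have $\|A^k\|=O(\rho^k)$, so $V_N$ has a finite limit $V_\infty$. Put
$$h(v)=\sum\big|\det[g_1,\dots,g_{n-1},v]\big|,$$
where the sum runs over all sets of $n-1$ generators, with no bound on the exponents. By controllability, $h$ is a norm.

By Hadamard's inequality, the sets of $n$ generators with at least two exponents $\ge N$ contribute $O(\rho^{2N})$ in total. Hence
$$V_\infty-V_N=\sum_{k\ge N}\sum_jh(A^kb_j)+O(\rho^{2N}).$$
Moreover, $A^kb_j=\rho^k\big(\operatorname{Re}(e^{ik\theta}\zeta_j)+o(1)\big)$ for vectors $\zeta_j\in\mathbb C^n$. By controllability, they are not all zero. Therefore
$$V_\infty-V_N=\rho^N\big(\phi(N\theta)+o(1)\big),\qquad \phi(y)=\sum_{k\ge0}\sum_j\rho^k\,h\big(\operatorname{Re}(e^{i(y+k\theta)}\zeta_j)\big).$$
Expanding $h$ gives $\phi(y)=\sum_\nu\gamma_\nu|\sin(y-y_\nu)|$, with $\gamma_\nu\ge0$ and $0<\sum_\nu\gamma_\nu<\infty$. Lemma 4 applies with $\tau=\pi$ at any $y_\nu$ for which $\gamma_\nu>0$. ∎

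## 6. Conclusions

For an invertible system matrix, an analytical finite-time volume formula exists for every input matrix exactly when the system matrix is tame. Allowing P-recursive sequences or differentially algebraic generating functions does not enlarge this class. For the matrices of Theorem 1 that are not tame, a second input already gives a counterexample. With one input and distinct nonzero real eigenvalues, a formula always exists up to dimension 3, and an explicit rational system of dimension 4 has none.

One question is not settled here. By Theorem 2, the set $\Theta$ of Theorem 5 must contain the rational multiples of $\pi$ in $[0,\pi]$. We do not know whether it can be taken to contain nothing else.
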